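\documentclass[10pt]{article}
\usepackage[total={6in,9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vs}{\mathbb{V}}
\newcommand{\Fs}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dom}{\mathrm{dom}\,}

\begin{document}

\title{On Local Strong Convexity and Size-Independent Convergence\\ of PnP using MMSE Denoisers of TV-Type Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Plug-and-Play (PnP) method replaces the proximal step of a reconstruction algorithm with a denoiser. For symmetric and kernel linear denoisers, a null-space condition is known to characterize strong convexity of the underlying objective. We develop a nonlinear counterpart for minimum mean squared error (MMSE) denoisers. For a log-concave prior that is integrable modulo a subspace of flat directions, the objective is strongly convex on its sublevel sets if and only if the forward operator is injective on that subspace. Our main result concerns two-dimensional images, local forward operators, and TV-type priors, which are built from local convex Lipschitz potentials of linear growth. Suppose that the data and the initialization are bounded and that the null-space condition holds with a fixed margin. We prove that PnP-ISTA (with the usual step sizes) and PnP-ADMM then converge linearly at every pixel, with constants that do not depend on the image size. Neither the loss nor the prior potential has to be strictly convex. The result covers total variation with deblurring, superresolution, and inpainting with holes of bounded size. For PnP-ISTA, it fails if the MAP denoiser of the same prior is used.
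\end{abstract}

\section{Introduction}

Denoisers are widely used as regularizers for image reconstruction, most notably in the Plug-and-Play (PnP) method \cite{venkat,sreehari}. One would like the reconstruction to be unique and the iterations to reach it quickly, however large the image is. For nonlinear denoisers, the standard linear convergence results require a strongly convex loss \cite{ryu} or a restricted eigenvalue condition on the range of the denoiser \cite{liu}. The former excludes inpainting and superresolution, and so does the latter if the denoiser is surjective.

Sinha and Chaudhury \cite{sinha} showed that no such assumption is needed for a symmetric linear denoiser $W$ with spectrum in $[0,1]$, or for a kernel denoiser. In this case, PnP solves
\begin{equation}
\label{eq:recon}
\min_{x\in\R^n}\ f(x),\qquad f(x)=\ell_A(x)+\lambda\,\varphi(x),
\end{equation}
where $\ell_A$ is the least-squares loss and $\varphi$ is a quadratic regularizer. They proved that $f$ is strongly convex exactly when $\cN(A)\cap\mathrm{fix}(W)=\{0\}$, so that each term supplies the curvature missing from the other. Their argument depends on the Hessian being constant. In this paper, we ask whether the same mechanism works for nonlinear MMSE denoisers, which are the targets of least-squares training, and whether its strength is independent of the number of pixels.

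\textbf{Contributions}. We first extend the null-space criterion to log-concave priors that are integrable modulo their flat directions, with strong convexity understood on sublevel sets (Thm.~\ref{thm:general}). The symmetric case of \cite{sinha} corresponds to Gaussian priors. We then consider two-dimensional images, local forward operators, and a class of local convex Lipschitz potentials that includes total variation (TV). On bounded images, the strong convexity index is within size-independent factors of the smallest eigenvalue $\kappa$ of an explicit sparse matrix (Thm.~\ref{thm:index}). The curvature degenerates on unbounded images, and we have no maximum principle to keep the iterates bounded. Nevertheless, if $\kappa$ is bounded below and the data and initialization are bounded, we prove that PnP-ISTA and PnP-ADMM converge linearly in the maximum norm with size-independent constants (Thm.~\ref{thm:main}). The estimate tolerates small errors in the denoiser.

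\textbf{Organization}. Sec.~\ref{sec:back} reviews MMSE denoisers and their regularizers. We study strong convexity in Sec.~\ref{sec:sc} and state the main convergence result in Sec.~\ref{sec:conv}. Sec.~\ref{sec:map} gives an exactly solvable counterexample for the MAP denoiser. The longer proofs are in the Appendix.

\textbf{Notations}. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\langle\cdot,\cdot\rangle$ for the dot product, $\|\cdot\|_\infty$ for the maximum norm, and $\preceq$ for the semidefinite order. The null space and range of $A$ are $\cN(A)$ and $\cR(A)$, and $\mathbf 1$ is the all-ones vector. The class of proper closed convex functions is $\Gamma_0(\R^n)$. The strong convexity index of $f$ on a convex set is the largest $\mu$ for which $f-(\mu/2)\|\cdot\|^2$ is convex on that set. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on the parameters listed in the statement being proved, and never on the image size.

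\section{Background}
\label{sec:back}

Given a forward operator $A$ and data $b$, the loss is $\ell_A(x)=\frac12\|Ax-b\|^2$. The denoiser comes from a prior, which we allow to be improper and degenerate.

\begin{definition}
\label{def:prior}
Let $V\in\Gamma_0(\R^n)$, and let the affine hull of $\dom V$ be a subspace $\Vs$. We call $e^{-V}$ a log-concave prior with flat space $\Fs$ if $\Fs$ is a subspace of $\Vs$, $V(x+v)=V(x)$ for all $x\in\R^n$ and $v\in\Fs$, and $e^{-V}$ is integrable over $\Vs\cap\Fs^\perp$.
\end{definition}

We measure intensities in units of the noise level of the denoiser. The posterior $\pi_y$ is then the probability density on $\Vs$ proportional to $\exp(-\frac12\|z-y\|^2-V(z))$. Let $Z\sim\pi_y$ and
\[
\Phi(y)=\log\int_{\Vs}\exp\Big(\langle y,z\rangle-\tfrac12\|z\|^2-V(z)\Big)dz .
\]
The MMSE denoiser and its Jacobian are
\[
\D(y)=\E Z=\nabla\Phi(y),\qquad J(y)=\mathrm{Cov}(Z)=\nabla^2\Phi(y).
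\]

Gribonval \cite{gribonval} observed that an MMSE denoiser is a proximal operator. Convexity of its regularizer was established for TV in \cite{louchet} and for log-concave priors in \cite{darbon}. We need the following version. Its last assertion is a case of the Brascamp--Lieb inequality \cite{bl} and its rigidity \cite{dpf}. A short proof is given in the Appendix.

\begin{proposition}
\label{prop:prox}
For a prior as in Definition~\ref{def:prior}, let $\varphi=\Phi^*-\frac12\|\cdot\|^2$, where $\Phi^*$ is the convex conjugate. Then $\varphi\in\Gamma_0(\R^n)$ and $\D=\prox_\varphi$. The set $\dom\varphi$ is open in $\Vs$, and $\D$ maps $\Vs$ diffeomorphically onto it. With derivatives and inverses taken within $\Vs$,
\begin{equation}
\label{eq:derivs}
\nabla\varphi(\D(y))=y-\D(y),\qquad \nabla^2\varphi(\D(y))=J(y)^{-1}-I\qquad(y\in\Vs).
\end{equation}
Moreover, $v^\top J(y)v\leqslant\|v\|^2$ for $v\in\Vs$, with equality if and only if $v\in\Fs$.
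\end{proposition}

We write the algorithms in terms of the denoiser input $y_k$. Given $y_0$ and $\gamma>0$, set $x_k=\D(y_k)$ and
\begin{align}
y_{k+1}&=x_k-\gamma\nabla\ell_A(x_k) &&\text{(PnP-ISTA)},\label{eq:ista}\\
y_{k+1}&=y_k-x_k+\prox_{\gamma\ell_A}(2x_k-y_k) &&\text{(PnP-ADMM)}.\label{eq:admm}
\end{align}
Here \eqref{eq:admm} is the usual Douglas--Rachford form of ADMM \cite{ryu}. Both algorithms address \eqref{eq:recon} with $\lambda=1/\gamma$. If $x^*$ minimizes $f$, then $y^*=x^*-\gamma\nabla\ell_A(x^*)$ is a fixed point of both, and $\D(y^*)=x^*$.

\section{Strong Convexity of PnP}
\label{sec:sc}

From now on, $f$ is the objective \eqref{eq:recon} with $\lambda>0$ and with $\varphi$ as in Proposition~\ref{prop:prox}.

\subsection{Log-concave priors}

We begin with a qualitative result.

\begin{theorem}
\label{thm:general}
For a log-concave prior with flat space $\Fs$, and for any $A$ and $b$, the following are equivalent:
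\begin{enumerate}
\item[(i)] $\cN(A)\cap\Fs=\{0\}$;
\item[(ii)] $f$ is strongly convex on each of its sublevel sets;
\item[(iii)] $f$ has exactly one minimizer.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i). Taking $y=x$ in the definition of $\Phi^*(x)$ gives
\[
\varphi(x)\geqslant-\log\int_{\Vs}e^{-\|z-x\|^2/2-V(z)}dz .
\]
Integrating first over $\Fs$, we see that the right side is bounded below. By dominated convergence, it tends to infinity with the component of $x$ orthogonal to $\Fs$. Hence this component and $Ax$ are bounded on a sublevel set of $f$. By (i), the sublevel set is bounded, so it is a compact convex subset of $\dom\varphi$. On this set, the Hessian form of $f$ at $\D(y)$ is
\[
v\mapsto\|Av\|^2+\lambda\,v^\top(J(y)^{-1}-I)v\qquad(v\in\Vs).
\]
It is continuous in $\D(y)$ and nonnegative, and it vanishes only for $v\in\cN(A)\cap\Fs$ by Proposition~\ref{prop:prox}. Compactness gives (ii).

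A proper closed strongly convex function has a unique minimizer \cite{beck}. Applying this to the restriction of $f$ to a nonempty sublevel set shows that (ii) implies (iii).

Finally, $\Phi(y+v)=\Phi(y)+\langle y,v\rangle+\frac12\|v\|^2$ for $v\in\Fs$, which gives $\varphi(x+v)=\varphi(x)$. Thus $f$ is constant along $\cN(A)\cap\Fs$, and (iii) implies (i).
\end{proof}

Let $W$ be symmetric with spectrum in $[0,1]$, and let $V(x)=\frac12x^\top W^\dagger(I-W)x$ on $\Vs=\cR(W)$, where $W^\dagger$ is the pseudoinverse. Then $\D=W$, $\Fs=\mathrm{fix}(W)$, and $f$ is quadratic on $\Vs$. In this case, Thm.~\ref{thm:general} reduces to the criterion in \cite[Thm.~3.2]{sinha}.

\subsection{TV-type priors}

The compactness argument above gives no control as $n$ grows. For this, we use the spatial structure of images. Let the pixels form the periodic grid $\Omega=\mathbb Z_{N_1}\times\mathbb Z_{N_2}$, where $N_1,N_2\geqslant2$ and $n=N_1N_2$. Let $d$ be the periodic $\ell^\infty$ distance. At most $8j$ pixels lie at distance $j\geqslant1$ from a given pixel. Fix an integer $r\geqslant1$, and put
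\[
B_p=\{q\in\Omega: d(p,q)\leqslant r\},\qquad s=(2r+1)^2 .
\]
Each patch $B_p$ has at most $s$ pixels, and each pixel lies in at most $s$ patches.

\begin{definition}
\label{def:tv}
A prior is of TV type, with parameters $r$ and $\beta\geqslant1$, if $V=\sum_{p\in\Omega}\psi_p$, where each $\psi_p:\R^n\to\R$ is convex and $\beta$-Lipschitz, $\psi_p(0)=0$, and
\[
\psi_p(x)=\psi_p(\Pi_px)\geqslant\beta^{-1}\|\Pi_px\|-\beta\qquad(x\in\R^n)
\]
for an orthogonal projection $\Pi_p$ whose range consists of images supported on $B_p$.
\end{definition}

No smoothness or strict convexity is assumed. The definition holds, with size-independent parameters, whenever $\psi_p$ is a fixed convex, Lipschitz, coercive function of the responses of a fixed finite filter bank at $p$ (normalized to vanish at $0$). Examples are isotropic and anisotropic TV \cite{rof}, their Huber and higher-order variants, and convolutional $\ell^1$ analysis priors.

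We call $A$ \emph{local} if its rows are indexed by $\Omega$, $\|A\|\leqslant1$, and $A_{pq}=0$ for $d(p,q)>r$. Subsampling is represented by zero rows. Define
\begin{equation}
\label{eq:kappa}
L=\sum_{p\in\Omega}\Pi_p,\qquad \kappa=\lambda_{\min}(A^\top A+L).
\end{equation}
Note that $0\preceq L\preceq sI$. A TV-type prior satisfies Definition~\ref{def:prior} with $\Vs=\R^n$ and $\Fs=\cN(L)$. Thus condition (i) of Thm.~\ref{thm:general} says that $\kappa>0$, and $\kappa$ measures the margin by which it holds.

For these priors, $\dom\varphi=\R^n$, and integration by parts gives
\begin{equation}
\label{eq:tweedie}
y-\D(y)=\sum_p\E\,\nabla\psi_p(Z),\qquad\text{so that}\qquad\|y-\D(y)\|_\infty\leqslant s\beta .
\end{equation}
The next lemma, proved in the Appendix, shows that posterior averaging turns the kinks of $V$ into curvature. It also shows that the denoiser is almost local.

\begin{lemma}
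\label{lem:jac}
Consider a TV-type prior and let $R>0$. There are $C,\alpha_0>0$ depending only on $(r,\beta)$, and $c>0$ depending only on $(r,\beta,R)$, such that
\begin{enumerate}
\item[(a)] $0\preceq J(y)^{-1}-I\preceq CL$ for all $y$;
\item[(b)] $J(y)^{-1}-I\succeq cL$ if $\|y\|_\infty\leqslant R$;
\item[(c)] $|J(y)_{pq}|\leqslant2e^{-\alpha_0d(p,q)}$ for all $y,p,q$.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{thm:index}
Consider a TV-type prior and let $R>0$. The strong convexity index $\mu_R$ of $f$ on $\{x:\|x\|_\infty\leqslant R\}$ satisfies
\[
c\,\kappa\leqslant\mu_R\leqslant C\kappa,
\]
where $c$ and $C$ depend only on $(r,\beta,\lambda,R)$.
\end{theorem}

\begin{proof}
If $x=\D(y)$ and $\|x\|_\infty\leqslant R$, then $\|y\|_\infty\leqslant R+s\beta$ by \eqref{eq:tweedie}. By \eqref{eq:derivs} and Lemma~\ref{lem:jac}, $c(A^\top A+L)\preceq\nabla^2f(x)\preceq C(A^\top A+L)$.
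\end{proof}

The restriction to bounded images cannot be dropped. By \eqref{eq:derivs} and \eqref{eq:tweedie}, $\varphi$ is Lipschitz, so $f$ is not strongly convex on $\R^n$ when $\cN(A)\neq\{0\}$. We must therefore show that the reconstruction is bounded. A bound on $f(x^*)$ does not suffice, since an energy of order $n$ could concentrate on a few pixels. The following result excludes this. Its proof is in the Appendix.

\begin{theorem}
\label{thm:bound}
Consider a TV-type prior and a local $A$ with $\kappa\geqslant\kappa_0>0$, and let $\|b\|_\infty\leqslant R$. Then the minimizer $x^*$ of $f$ satisfies $\|x^*\|_\infty\leqslant C$, and
\begin{equation}
\label{eq:growth}
f(x)-f(x^*)\geqslant c\,\frac{\|x-x^*\|^2}{1+\|x-x^*\|_\infty}\qquad(x\in\R^n),
\end{equation}
where $c$ and $C$ depend only on $(r,\beta,\lambda,\kappa_0,R)$.
\end{theorem}

We now verify the assumption on $\kappa$ for total variation. Here $\psi_p(x)$ is a fixed positive multiple of the $\ell^1$ or $\ell^2$ norm of $(x_{p+(1,0)}-x_p,\ x_{p+(0,1)}-x_p)$.

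\begin{corollary}
\label{cor:tv}
Consider the TV prior and a local $A$. Suppose every pixel is within distance $r$ of a pixel $p$ with $(A\mathbf 1)_p=1$. Then $\kappa\geqslant\kappa_0=1/(24rs^3)$. In particular, Thm.~\ref{thm:bound} applies with this $\kappa_0$ to
\begin{itemize}
\item deblurring with a nonnegative normalized kernel of radius at most $r$;
\item superresolution with such a kernel and a subsampling factor of at most $r$;
\item inpainting in which every patch contains an observed pixel.
\end{itemize}
\end{corollary}

\begin{proof}
For TV, $\Pi_p$ projects onto the zero-mean vectors on the three pixels used by $\psi_p$. Hence the squared differences of $x$ across all grid edges sum to at most $3x^\top Lx$. Let $G_p$ be the part of this sum coming from edges inside $B_p$, so that $\sum_pG_p\leqslant3s\,x^\top Lx$. Given $q$, choose $p\in B_q$ with $(A\mathbf 1)_p=1$. Then
\[
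x_q=(Ax)_p-\sum_{i\in B_p}A_{pi}(x_i-x_q).
\]
The rows of $A$ have norm at most $1$, and any two pixels of $B_p$ are joined by a path of at most $4r$ edges in $B_p$. Therefore $x_q^2\leqslant2(Ax)_p^2+8rs\,G_p$. Each $p$ is chosen at most $s$ times, so $\|x\|^2\leqslant2s\|Ax\|^2+24rs^3\,x^\top Lx$.
\end{proof}

\section{Convergence Analysis}
\label{sec:conv}

Under the assumptions of Thm.~\ref{thm:bound}, inequality \eqref{eq:growth} converts objective convergence of any algorithm into iterate convergence, as in \cite{sinha}. A size-independent linear rate requires more, because the iterates must stay in the region where $f$ has curvature. The following is our main result. Taking $\delta=0$ gives the exact algorithms.

\begin{theorem}
\label{thm:main}
Fix $r,\beta$ and $\kappa_0,R,\gamma>0$, and let $\lambda=1/\gamma$. There are $C,\alpha,\delta_0>0$ and $\theta\in(0,1)$, depending only on these parameters, such that the following hold for every grid $\Omega$, every TV-type prior with parameters $(r,\beta)$, every local $A$ with $\kappa\geqslant\kappa_0$, and every $b$ with $\|b\|_\infty\leqslant R$.
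\begin{enumerate}
\item[(a)] Run PnP-ADMM, or PnP-ISTA if $\gamma<2$, from any $y_0$ with $\|y_0\|_\infty\leqslant R$. Allow the denoising step to be inexact, with $\|x_k-\D(y_k)\|_\infty\leqslant\delta\leqslant\delta_0$ for all $k$. Then $\|y^*\|_\infty\leqslant C$ and
\begin{equation}
\label{eq:rate}
\|x_k-x^*\|_\infty\leqslant C\,\theta^k\,\|y_0-y^*\|_\infty+C\delta\qquad(k\geqslant0).
\end{equation}
\item[(b)] If $\tilde x^*$ is the reconstruction from data $\tilde b$ with $\|\tilde b\|_\infty\leqslant R$, then
\[
|\tilde x^*_p-x^*_p|\leqslant C\sum_{q\in\Omega}e^{-\alpha d(p,q)}\,|\tilde b_q-b_q|\qquad(p\in\Omega).
\]
\end{enumerate}
\end{theorem}

The proof is in the Appendix. For the problems in Corollary~\ref{cor:tv}, with bounded data and initialization, $O(\log(1/\varepsilon))$ exact denoiser calls therefore give accuracy $\varepsilon$ at every pixel, regardless of $n$. If the denoiser is replaced by a sampler or a trained network whose pixelwise error along the iterations is at most $\delta\leqslant\delta_0$, the errors do not accumulate.

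A lower bound on $\kappa$ is necessary for such a rate. Indeed, suppose exact PnP-ISTA satisfies \eqref{eq:rate} for all $y_0$ near $y^*$, and write $J=J(y^*)$. Differentiating at $y^*$ shows that $(I-\gamma A^\top A)J$ has spectral radius at most $\theta$. Its largest eigenvalue is
\[
\max_{v\neq0}\ \frac{\|v\|^2-\gamma\|Av\|^2}{v^\top J^{-1}v}.
\]
Taking for $v$ a lowest eigenvector of $A^\top A+L$ and using Lemma~\ref{lem:jac}(a), we get $\theta\geqslant1-C\kappa$.

We note that linear convergence for inpainting, deblurring, and superresolution was proved for linear denoisers in \cite{athalye,sinha2}. For MMSE denoisers, convergence to stationary points was shown in \cite{xu}, and sublinear rates in \cite{pritchard}. These two works allow priors that are not log-concave. Recent papers also study annealed noise levels \cite{hurault}, recovery guarantees \cite{wolf}, and the link between posterior covariance and convexity of the induced energy \cite{liang}. To our knowledge, a size-independent linear rate was not previously known for the MMSE denoiser of TV with a singular forward operator, even in the Euclidean norm.

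Our proofs adapt tools from other areas. Lemma~\ref{lem:jac} uses the Helffer--Sj\"ostrand formula \cite{hs,ns} and Combes--Thomas weights \cite{ct}. The former yields strict convexity of the surface tension for uniformly convex gradient models \cite{dgi}. Here the Hessian of $V$ has neither an upper nor a positive lower bound, and inequality \eqref{eq:trace} below takes the place of those assumptions. Thm.~\ref{thm:bound} uses a radial cutoff adapted to the solution, an idea from elliptic regularity \cite{bella}. Thm.~\ref{thm:main} uses a weighted estimate of Davies--Gaffney type \cite{davies}.

\section{Comparison with the MAP Denoiser}
\label{sec:map}

The MAP denoiser of the prior $e^{-V}$ is $\prox_V$. It is also the proximal operator of a convex function, but our results do not extend to it.

Let $\Omega$ have $N\geqslant3$ rows and three columns, let $V$ be the anisotropic TV with weight $1/4$, and let $\gamma=1$. We observe the value $-1$ on the first column, $1$ on the third column, and $0$ at one pixel of the middle column. Corollary~\ref{cor:tv} applies with $r=1$, with or without the middle observation. Let $x(t)$ be the image whose columns are constant with values $-\frac12,\,t,\,\frac12$.

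\begin{proposition}
\label{prop:map}
In this example, $x(0)$ is the unique minimizer of $\ell_A+V$. For $|t|\leqslant1/4$, one step of PnP-ISTA with the denoiser $\prox_V$ maps $x(t)$ to $x((1-1/N)t)$. If the middle observation is removed, every $x(t)$ with $|t|\leqslant1/4$ is a minimizer.
\end{proposition}

\begin{proof}
The gradient step resets the observed pixels to their data. Call the result $y$, and put $t'=(1-1/N)t$. We check that $y-x(t')\in\partial V(x(t'))$.

The horizontal terms of $V$ contribute $-\frac12,\,0,\,\frac12$ on the three columns, which matches $y-x(t')$ on the outer columns. On the middle column, $y-x(t')$ equals $-t'$ at the observed pixel and $t/N$ elsewhere. It has zero sum, and its partial sums are bounded in magnitude by $|t|\leqslant1/4$. It is therefore a subgradient of the vertical terms at a constant column. This proves the formula for the step. Without the middle observation, the same calculation with $t'=t$ shows that $x(t)$ is a fixed point, and hence a minimizer.

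With the middle observation, $x(0)$ is a fixed point and hence a minimizer. All minimizers have the same $Ax$, and thus the same $V(x)$. Given the outer columns, $x(0)$ minimizes the horizontal variation and has no vertical variation. So the middle column of any minimizer is constant, and its observed pixel forces this constant to be $0$.
\end{proof}

Thus, for the same prior and data, the MAP denoiser needs on the order of $N$ iterations to halve the error, while the MMSE denoiser satisfies \eqref{eq:rate} with constants independent of $N$.

\section{Conclusion}

We extended the null-space criterion for strong convexity of PnP, on sublevel sets, to MMSE denoisers of log-concave priors. For TV-type priors and local forward operators on two-dimensional grids, a uniform version of the criterion gives pixelwise linear convergence at a size-independent rate, for bounded data and initialization.

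The constants from our proofs are conservative and deteriorate quickly as the contrast $R$ grows or the margin $\kappa_0$ shrinks. Independent random masks contain larger holes as $n$ grows, so Corollary~\ref{cor:tv} does not cover them with a fixed $r$. The proof of Thm.~\ref{thm:bound} uses the dimension of the grid, and we do not know whether it holds for volumes.

\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:prox}}

We first prove the covariance bound. The posterior is the product of a Gaussian with identity covariance on $\Fs$ and a measure on $\Vs\cap\Fs^\perp$. It therefore suffices to show that $\mathrm{Var}\langle v,Z\rangle<1$ for a unit vector $v\in\Vs\cap\Fs^\perp$.

The density $h$ of $\langle v,Z\rangle$ has the form $e^{-(t-\langle v,y\rangle)^2/2}g(t)$. The factor $g$ is log-concave, since marginals of log-concave functions are log-concave \cite{prekopa}. It is integrable, since it is bounded by a multiple of a marginal of $e^{-V}$ on $\Vs\cap\Fs^\perp$. Let $h_0$ be the Gaussian density with variance $1$ and the same mean as $h$. Then $h/h_0$ is log-concave. Moreover, $h\neq h_0$, because the exponential of an affine function is not integrable on $\R$.

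Consequently, $\{h>h_0\}$ is an interval with endpoints $t_1<t_2$. It is not all of $\R$, since the masses agree. It is not a half-line with endpoint $t_i$, since $\int(t-t_i)(h-h_0)\,dt=0$. Hence $t_1$ and $t_2$ are finite, and
\[
\mathrm{Var}\langle v,Z\rangle-1=\int(t-t_1)(t-t_2)\big(h(t)-h_0(t)\big)dt<0 .
\]

Next, $\Phi$ is finite everywhere because $V$ has an affine minorant. For a minimal exponential family whose log-partition function is finite everywhere, the mean map is a bijection onto the interior of the convex support \cite[Thm.~3.6]{brown}. As $J$ is positive definite on $\Vs$, $\D$ is a diffeomorphism from $\Vs$ onto the relative interior $\mathcal U$ of $\dom V$. On $\mathcal U$, the function $\Phi^*$ has gradient $\D^{-1}$ and Hessian $J^{-1}$, which gives \eqref{eq:derivs}.

If $x\notin\mathcal U$, there is $w$ with $\langle w,z-x\rangle<0$ for almost every $z\in\dom V$. By dominated convergence, $\langle x,tw\rangle-\Phi(tw)\to\infty$ as $t\to\infty$. Thus $\dom\varphi=\mathcal U$. The function $\varphi$ is closed because $\Phi^*$ is, and it is convex by \eqref{eq:derivs} and the covariance bound. Finally, $\frac12\|x-y\|^2+\varphi(x)$ differs from $\Phi^*(x)-\langle x,y\rangle$ by a constant, so it is minimized at $x=\nabla\Phi(y)$. \qed

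\subsection{Proof of Lemma~\ref{lem:jac}}

Convolve each $\psi_p$ with a smooth probability density supported in a ball of radius at most $1$, and subtract the value at $0$. The result satisfies Definition~\ref{def:tv} with the same $\Pi_p$ and with $3\beta$ in place of $\beta$. As the radius tends to $0$, the potentials converge uniformly, and hence $J(y)$ converges. We may therefore assume that each $\psi_p$ is smooth with bounded derivatives of all positive orders, provided that our constants do not involve these bounds.

Fix $y$. Write $U(z)=V(z)+\frac12\|z-y\|^2$, $H_p=\nabla^2\psi_p$, and $H=\sum_pH_p$. Expectations are under $\pi_y$. For a function $g$ and a vector field $w=(w_i)_{i\in\Omega}$ on $\R^n$, set
\[
\|g\|_\pi^2=\E g^2+\E\|\nabla g\|^2,\qquad\|w\|_\pi^2=\sum_i\|w_i\|_\pi^2 .
\]
On vector fields of finite norm, define
\[
\cB(u,w)=\sum_i\E\langle\nabla u_i,\nabla w_i\rangle+\E\langle u,w\rangle+\E\langle u,Hw\rangle .
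\]
We use the Helffer--Sj\"ostrand formula \cite{hs,ns}, which applies because $U$ is smooth and its Hessian is bounded and uniformly positive definite. For linear observables, it states that for each $a\in\R^n$, the unique field $u$ satisfying
\begin{equation}
\label{eq:hs}
\cB(u,w)=\langle a,\E w\rangle\qquad\text{for all }w
\end{equation}
has mean $\E u=Ja$. In particular, $\cB(u,u)=a^\top Ja$.

\medskip\noindent\emph{Step 1: the Hessian is controlled by the Lipschitz constant.} We claim that
\begin{equation}
\label{eq:trace}
\E\langle w,H_pw\rangle\leqslant C_1\|\Pi_pw\|_\pi^2\leqslant C_1\sum_{i\in B_p}\|w_i\|_\pi^2,\qquad C_1=s\beta(5+2s\beta).
\end{equation}
Let $g$ be smooth and compactly supported, and put $\zeta=Z_i-y_i$. We have $\partial_iU=\zeta+\partial_iV$ and $|\partial_iV|\leqslant s\beta$. Integration by parts gives
\[
\E[\zeta g^2\,\partial_iU]=\E g^2+2\E[\zeta g\,\partial_ig].
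\]
So $Q=(\E\,\zeta^2g^2)^{1/2}$ satisfies $Q^2\leqslant\|g\|_\pi^2+(2+s\beta)Q\|g\|_\pi$. It follows that $Q\leqslant(3+s\beta)\|g\|_\pi$ and $(\E(g\,\partial_iU)^2)^{1/2}\leqslant(3+2s\beta)\|g\|_\pi$. Integrating by parts again,
\[
\E[g^2\,\partial_i^2\psi_p]=\E\big[\partial_i\psi_p\,(g^2\partial_iU-2g\,\partial_ig)\big]\leqslant\beta(5+2s\beta)\|g\|_\pi^2 .
\]
Summing over $i\in B_p$ gives $\E[g^2\,\mathrm{tr}H_p]\leqslant C_1\|g\|_\pi^2$. This extends by density to all $g$ of finite norm. Since $0\preceq H_p\preceq(\mathrm{tr}H_p)\Pi_p$, applying it to the components of $\Pi_pw$ proves \eqref{eq:trace}. Summing \eqref{eq:trace} over $p$, for general and for constant $w$, we obtain
\begin{equation}
\label{eq:trace2}
\E\langle w,Hw\rangle\leqslant sC_1\|w\|_\pi^2,\qquad \E H\preceq C_1L .
\end{equation}

\medskip\noindent\emph{Step 2: comparison with the mean Hessian.} We claim that
\begin{equation}
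\label{eq:twosided}
(2sC_1)^{-1}\,\E H\ \preceq\ J^{-1}-I\ \preceq\ \E H .
\end{equation}
Given $v\in\R^n$, let $u$ solve \eqref{eq:hs} with $a=J^{-1}v$, and regard $v$ as a constant field. Then $\E u=v$ and $\cB(u,u)=\cB(u,v)=v^\top J^{-1}v$. The Cauchy--Schwarz inequality for $\cB$ gives $v^\top J^{-1}v\leqslant\cB(v,v)=v^\top(I+\E H)v$, which is the upper bound. Since $u-v$ has mean zero,
\[
v^\top(J^{-1}-I)v=\cB(u,u)-\|v\|^2=\|u-v\|_\pi^2+\E\langle u,Hu\rangle .
\]
On the other hand, $H\succeq0$ and \eqref{eq:trace2} give
\[
v^\top(\E H)v\leqslant2\E\langle u,Hu\rangle+2sC_1\|u-v\|_\pi^2 .
\]
As $sC_1\geqslant1$, the lower bound follows. Part (a) is a consequence of \eqref{eq:trace2} and \eqref{eq:twosided}.

\medskip\noindent\emph{Step 3: proof of (b).} By \eqref{eq:twosided}, it suffices to show that $\E H_p\succeq c\Pi_p$ when $\|y\|_\infty\leqslant R$. Put $B=B_p$ and $T=6\beta^2$. Given the pixels outside $B$, the density of $Z_B$ is proportional to
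\[
\exp\big(-\tfrac12\|z_B-y_B\|^2-\chi(z_B)\big),\qquad\text{where}\quad|\chi(z_B)|\leqslant s^{3/2}\beta\,\|z_B-y_B\| .
\]
The normalizing integral is bounded in terms of $(r,\beta)$. Hence the conditional density is at least some $c=c(r,\beta,R)>0$ on the ball $\|z_B\|\leqslant T+1$.

Let $\xi\in\cR(\Pi_p)$ be a unit vector. For $z$ supported on $B$ with $z\perp\xi$ and $\|z\|\leqslant1$, consider the convex function $h(t)=\psi_p(z+t\xi)$. It satisfies $h(0)\leqslant\beta$ and $h(\pm T)\geqslant T/\beta-2\beta$. Therefore
\[
\int_{-T}^{T}\xi^\top H_p(z+t\xi)\,\xi\,dt=h'(T)-h'(-T)\geqslant\frac{h(T)+h(-T)-2h(0)}{T}\geqslant\frac1\beta .
\]
Integrating over these $z$ and using the density bound gives $\xi^\top(\E H_p)\xi\geqslant c$. Since $H_p=\Pi_pH_p\Pi_p$, this proves (b).

\medskip\noindent\emph{Step 4: proof of (c).} Let $u$ solve \eqref{eq:hs} with $a$ the $q$th coordinate vector. Define $\alpha_0$ by $e^{\alpha_0r}-1=\tau$, where $\tau=1/(6sC_1)$. Let $\eta$ be the diagonal matrix with entries $\eta_i=e^{\alpha_0d(i,q)}$, and put $v=\eta u$. Taking $w=\eta^2u$ in \eqref{eq:hs} gives
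\begin{equation}
\label{eq:ct}
\|v\|_\pi^2+\sum_p\E\langle\eta^{-1}v,H_p\,\eta v\rangle=\E v_q\leqslant\|v\|_\pi .
\end{equation}
On $B_p$, we have $\eta_p\eta^{-1}=I+\Delta$ and $\eta_p^{-1}\eta=I+\Delta'$, where $\Delta$ and $\Delta'$ are diagonal with norms at most $\tau$. Expand the $p$th term of \eqref{eq:ct} accordingly. The leading term $\E\langle v,H_pv\rangle$ is nonnegative. By Cauchy--Schwarz and \eqref{eq:trace}, each of the other three terms has magnitude at most $\tau C_1\sum_{i\in B_p}\|v_i\|_\pi^2$. The sum over $p$ is thus at least $-3\tau sC_1\|v\|_\pi^2=-\frac12\|v\|_\pi^2$. Hence $\|v\|_\pi\leqslant2$, and $|J_{pq}|=|\E u_p|\leqslant2/\eta_p$. \qed

\subsection{Proof of Theorem~\ref{thm:bound}}

We use a standard fact on banded matrices (cf.\ \cite{dms}). Suppose $K$ is symmetric, $m_0I\preceq K\preceq m_1I$ with $0<m_0<m_1$, and $K_{pq}=0$ for $d(p,q)>2r$. The series $K^{-1}=m_1^{-1}\sum_j(I-K/m_1)^j$ then gives
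\begin{equation}
\label{eq:banded}
|(K^{-1})_{pq}|\leqslant m_0^{-1}(1-m_0/m_1)^{d(p,q)/(2r)} .
\end{equation}
We may assume $\kappa_0\leqslant1$. The minimizer exists and is unique by Thm.~\ref{thm:general}. Write $x=x^*$ and
\[
a_p=|(Ax)_p|+\|\Pi_px\|,\qquad X_p=\Big(\sum_{q\in B_p}x_q^2\Big)^{1/2}.
\]
Apply \eqref{eq:banded} to $K=A^\top A+L$. Since $|(Kx)_q|\leqslant\sum_{p\in B_q}a_p$, we get
\begin{equation}
\label{eq:Xa}
X_p\leqslant C\sum_{q\in\Omega}e^{-c\,d(q,0)}\,a_{p+q}.
\end{equation}
To bound $\|x\|_\infty$, it thus suffices to bound $\max_pa_p$.

\medskip\noindent\emph{Step 1: a local energy inequality.} Let $x=\D(y)$ and $g_p=\E\nabla\psi_p(Z)$ with $Z\sim\pi_y$. The vector $g_p$ is supported on $B_p$, and $\|g_p\|\leqslant\beta$. By \eqref{eq:derivs} and \eqref{eq:tweedie}, the optimality condition is
\begin{equation}
\label{eq:opt}
A^\top\rho+\lambda\sum_pg_p=0,\qquad\rho=Ax-b .
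\end{equation}
Convexity gives $\langle\nabla\psi_p(Z),Z\rangle\geqslant\psi_p(Z)$, and each pixel of $Z$ has variance at most $1$. Together with Jensen's inequality, this yields
\begin{equation}
\label{eq:gp}
\langle g_p,x\rangle\geqslant\E\psi_p(Z)-\beta\sqrt s\geqslant\psi_p(x)-\beta\sqrt s\geqslant\beta^{-1}\|\Pi_px\|-C .
\end{equation}

Let $\eta:\Omega\to[0,1]$, and put $t_p=\max_{q\in B_p}|\eta_q-\eta_p|$. Then $|\eta_q^2-\eta_p^2|\leqslant t_p(2\eta_p+t_p)$ for $q\in B_p$. Write $\eta^2x$ for the pixelwise product. Using $|\rho_p|\leqslant X_p+R$ and Young's inequality,
\begin{align*}
\rho_p\,(A(\eta^2x))_p&\geqslant\eta_p^2\rho_p(\rho_p+b_p)-2\eta_p|\rho_p|\,t_pX_p-t_p^2X_p(X_p+R)\\
&\geqslant\tfrac14\eta_p^2\rho_p^2-C\big(\eta_p^2+t_p^2+t_p^2X_p^2\big).
\end{align*}
Here $\frac14\rho_p^2\geqslant|(Ax)_p|-R-1$. Similarly, \eqref{eq:gp} gives
\begin{align*}
\langle g_p,\eta^2x\rangle&\geqslant\eta_p^2\langle g_p,x\rangle-\beta\,t_p(2\eta_p+t_p)X_p\\
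&\geqslant\beta^{-1}\eta_p^2\|\Pi_px\|-C\big(\eta_p^2+t_p^2+t_p^2X_p^2\big).
\end{align*}
Taking the inner product of \eqref{eq:opt} with $\eta^2x$, we conclude that
\begin{equation}
\label{eq:cacc}
\sum_p\eta_p^2\,a_p\leqslant C\sum_p(\eta_p^2+t_p^2)+C\sum_pt_p^2X_p^2 .
\end{equation}

\medskip\noindent\emph{Step 2: choice of the cutoff.} The last term in \eqref{eq:cacc} is quadratic in $x$, whereas the left side grows only linearly. We therefore let $\eta$ vary only across rings on which $x$ is small. For a center $o\in\Omega$, call $j_o(p)=\lfloor d(p,o)/r\rfloor$ the level of $p$. Pixels within distance $r$ of each other have levels differing by at most one. For integers $k\geqslant1$, let
\[
m(k)=\max_{o\in\Omega}\ \sum_{p:\,j_o(p)\leqslant k}a_p .
\]
Fix $o$ and $k$, and let $S_j$ be the sum of $X_p$ over the levels $j$ and $j+1$. By \eqref{eq:Xa} and translation invariance of $d$,
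\[
\sum_{j=k}^{3k-1}S_j\leqslant2\sum_{p:\,j_o(p)\leqslant3k}X_p\leqslant C\,m(3k).
\]
Hence there is a set $\mathcal G$ of $k$ indices in $\{k,\dots,3k-1\}$ with $S_j\leqslant Cm(3k)/k$ for $j\in\mathcal G$.

Define $\eta_p=|\{j\in\mathcal G: j\geqslant j_o(p)\}|/k$. Then $\eta=1$ on levels up to $k$. Both $\eta_p$ and $t_p$ are at most $1$, and they vanish outside the levels up to $3k$, which contain at most $Ck^2$ pixels. Moreover, $t_p\leqslant1/k$, and $t_p=0$ unless $p$ has level $j$ or $j+1$ for some $j\in\mathcal G$. Thus
\[
\sum_pt_p^2X_p^2\leqslant\frac1{k^2}\sum_{j\in\mathcal G}S_j^2\leqslant C\,\frac{m(3k)^2}{k^3}.
\]
Substitute this in \eqref{eq:cacc} and maximize over $o$. In terms of $\bar m(k)=m(k)/k^2$, we obtain
\begin{equation}
\label{eq:morrey}
\bar m(k)\leqslant C_2\Big(1+\frac{\bar m(3k)^2}{k}\Big)\qquad(k\geqslant1),
\end{equation}
where $C_2$ depends only on $(r,\beta,\lambda,\kappa_0,R)$.

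\medskip\noindent\emph{Step 3: descent through the scales.} Let $k_0=\lceil4C_2^2\rceil$. If $k\geqslant k_0$ and $\bar m(3k)\leqslant2C_2$, then \eqref{eq:morrey} gives $\bar m(k)\leqslant2C_2$. Since $\Omega$ is finite, $\bar m(3^ik_0)\to0$ as $i\to\infty$. Downward induction on $i$ gives $\bar m(k_0)\leqslant2C_2$. So $a_p\leqslant2C_2k_0^2$ for every $p$, and $\|x^*\|_\infty\leqslant C$ by \eqref{eq:Xa}.

To prove \eqref{eq:growth}, take any $v\in\R^n$ and put $t=1/(1+\|v\|_\infty)$. Both $x^*$ and $x^*+tv$ have maximum norm at most $C+1$. By convexity and Thm.~\ref{thm:index},
\[
f(x^*+v)-f(x^*)\geqslant t^{-1}\big(f(x^*+tv)-f(x^*)\big)\geqslant c\,t\,\|v\|^2 ,
\]
which is \eqref{eq:growth}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

For $o\in\Omega$ and $\alpha>0$, let $\eta_o$ be the diagonal matrix with entries $e^{-\alpha d(p,o)}$. The next lemma shows that a contraction of strength $\varepsilon$ survives weights with $\alpha$ of order $\sqrt\varepsilon$. The square root comes from symmetry, and it is what allows the induction below to close.

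\begin{lemma}
\label{lem:weight}
Let $S_1$ and $S_2$ be symmetric, with $(\omega-1)I\preceq S_i\preceq I$ and $|(S_i)_{pq}|\leqslant C_0e^{-\alpha_0d(p,q)}$, where $\omega,C_0,\alpha_0>0$. Suppose that
\[
(I-S_1)+(I-S_2)\succeq\varepsilon I,\qquad0<\varepsilon\leqslant1 .
\]
There are $c_1\in(0,\min(1,\alpha_0/2)]$ and $c_2\in(0,1)$, depending only on $(\omega,C_0,\alpha_0)$, such that for $\alpha=c_1\sqrt\varepsilon$ and every $o\in\Omega$,
\[
\|\eta_oS_2S_1\eta_o^{-1}\|\leqslant1-c_2\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $\alpha\leqslant\min(1,\alpha_0/2)$, and let $S$ be either matrix. Put $t_{pq}=\alpha(d(q,o)-d(p,o))$, so that $|t_{pq}|\leqslant\alpha\,d(p,q)$. Then $\hat S=\eta_oS\eta_o^{-1}=S+G+P$, where
\[
G_{pq}=S_{pq}\sinh t_{pq},\qquad P_{pq}=S_{pq}(\cosh t_{pq}-1).
\]
Bounding absolute row and column sums gives $\|G\|\leqslant C\alpha$ and $\|P\|\leqslant C\alpha^2$.

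For $u\in\R^n$, let $E=u^\top(I-S)u$. The spectral bounds imply $\|Su\|^2\leqslant\|u\|^2-\omega E$ and $\|(I-S)u\|^2\leqslant2E$. Since $G$ is antisymmetric, $\langle Su,Gu\rangle=-\langle(I-S)u,Gu\rangle$. Therefore
\begin{align*}
\|\hat Su\|^2&\leqslant\|u\|^2-\omega E+C\alpha\sqrt E\,\|u\|+C\alpha^2\|u\|^2\\
&\leqslant(1+C\alpha^2)\|u\|^2-\tfrac\omega2E .
\end{align*}
Now let $v=\hat S_1u$, $E_1=u^\top(I-S_1)u$, and $E_2=v^\top(I-S_2)v$. Applying the last bound twice,
\[
\|\hat S_2\hat S_1u\|^2\leqslant(1+C\alpha^2)\|u\|^2-\tfrac\omega2(E_1+E_2).
\]
Also, $\|u-v\|^2\leqslant4E_1+C\alpha^2\|u\|^2$. Hence
\[
\varepsilon\|u\|^2\leqslant E_1+u^\top(I-S_2)u\leqslant E_1+2E_2+4\|u-v\|^2\leqslant17(E_1+E_2)+C\alpha^2\|u\|^2 .
\]
Combining these gives $\|\hat S_2\hat S_1\|^2\leqslant1+C\alpha^2-\omega\varepsilon/34$. The claim follows for small enough $c_1$.
\end{proof}

We now prove the theorem. By Thm.~\ref{thm:bound} and \eqref{eq:tweedie}, $\|y^*\|_\infty\leqslant R_*$, where $R_*\geqslant1$ depends only on the listed parameters.

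\medskip\noindent\emph{Step 1: the error recursion.} Put
\[
e_k=y_k-y^*,\qquad h_k=x_k-\D(y_k),\qquad\bar J_k=\int_0^1J(y^*+te_k)\,dt .
\]
Then $x_k-x^*=\bar J_ke_k+h_k$. Subtracting the fixed-point equation from \eqref{eq:ista} or \eqref{eq:admm} gives
\begin{equation}
\label{eq:rec}
e_{k+1}=T_ke_k+S_2h_k,
\end{equation}
where
\begin{align*}
\text{ISTA:}&\quad T_k=S_2S_1, && S_1=\bar J_k, && S_2=I-\gamma A^\top A;\\
\text{ADMM:}&\quad T_k=\tfrac12(I+S_2S_1), && S_1=2\bar J_k-I, && S_2=2(I+\gamma A^\top A)^{-1}-I .
\end{align*}
In both cases, $S_1$ and $S_2$ satisfy the spectral and decay assumptions of Lemma~\ref{lem:weight}, with constants independent of $e_k$ and $n$. For $S_1$, this follows from Lemma~\ref{lem:jac}(a), which gives $cI\preceq J\preceq I$, and from Lemma~\ref{lem:jac}(c). For $S_2$, it follows from locality of $A$, together with $\gamma<2$ for ISTA and \eqref{eq:banded} for ADMM. In both cases, we also have $I-S_2\succeq cA^\top A$ and $I-S_1\succeq I-\bar J_k$.

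\medskip\noindent\emph{Step 2: contraction under a bound on the error.} Suppose $\|e_k\|_\infty\leqslant M$, where $M\geqslant1$ is chosen below. All constants in this step are independent of $M$. For $0\leqslant t\leqslant1/M$, we have $\|y^*+te_k\|_\infty\leqslant R_*+1$. For these $t$, Lemma~\ref{lem:jac}(b) and $L\preceq sI$ give
\[
I-J(y^*+te_k)\succeq I-(I+cL)^{-1}\succeq\frac{c}{1+cs}\,L .
\]
For the remaining $t$, we use $I-J\succeq0$. Thus $I-\bar J_k\succeq(c/M)L$. Since $\kappa\geqslant\kappa_0$, Lemma~\ref{lem:weight} applies with $\varepsilon=c/M$. We obtain constants $c_3,c_4\in(0,1)$ such that
\begin{equation}
\label{eq:contr}
\|\eta_oT_k\eta_o^{-1}\|\leqslant1-c_3/M\qquad\text{for }\alpha=c_4/\sqrt M\text{ and all }o\in\Omega .
\end{equation}
Define $\|v\|_*=\max_o\|\eta_ov\|$. On a two-dimensional grid, $\sum_pe^{-2\alpha d(p,o)}\leqslant C/\alpha^2$, so
\[
\|v\|_\infty\leqslant\|v\|_*\leqslant C\sqrt M\,\|v\|_\infty .
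\]
As $\|S_2h_k\|_\infty\leqslant C\delta$, it follows from \eqref{eq:rec} and \eqref{eq:contr} that
\[
\|e_{k+1}\|_*\leqslant(1-c_3/M)\|e_k\|_*+C\sqrt M\,\delta .
\]

\medskip\noindent\emph{Step 3: closing the induction.} Iterating the last inequality gives a constant $C_3\geqslant1$, independent of $M$, with the following property. If $\|e_j\|_\infty\leqslant M$ for all $j<k$, then
\begin{equation}
\label{eq:boot}
\|e_k\|_\infty\leqslant C_3\sqrt M\,(1-c_3/M)^k\,\|e_0\|_\infty+C_3M^{3/2}\delta .
\end{equation}
We have $\|e_0\|_\infty\leqslant R+R_*$. Choose
\[
M=\big(2C_3(R+R_*)\big)^2,\qquad\delta_0=\frac1{2C_3\sqrt M}.
\]
Then each term on the right of \eqref{eq:boot} is at most $M/2$. By induction, $\|e_k\|_\infty\leqslant M$ and \eqref{eq:boot} hold for all $k$. Finally, Lemma~\ref{lem:jac}(c) gives $\|x_k-x^*\|_\infty\leqslant C\|e_k\|_\infty+\delta$. This proves (a) with $\theta=1-c_3/M$.

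\medskip\noindent\emph{Step 4: dependence on the data.} Let $\tilde y^*$ be the fixed point for $\tilde b$, and put $e=\tilde y^*-y^*$, so that $\|e\|_\infty\leqslant2R_*$. Define $\bar J$ and the ADMM matrix $T$ from $e$ as in Step 1. Subtracting the two fixed-point equations for \eqref{eq:admm} gives
\[
e=Te+\gamma(I+\gamma A^\top A)^{-1}A^\top(\tilde b-b),\qquad\tilde x^*-x^*=\bar Je .
\]
Apply \eqref{eq:contr} with $M=2R_*$. The matrices $(I+\gamma A^\top A)^{-1}$, $A^\top$, and $\bar J$ have norms at most $C$ after conjugation by $\eta_p$, by the row and column sum bounds used in Lemma~\ref{lem:weight}. Hence
\[
|\tilde x^*_p-x^*_p|\leqslant\|\eta_p\bar Je\|\leqslant C\|\eta_pe\|\leqslant C\|\eta_p(\tilde b-b)\|\leqslant C\sum_qe^{-\alpha d(p,q)}|\tilde b_q-b_q| ,
\]
which proves (b). \qed

\begin{thebibliography}{99}

\bibitem{venkat} S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg. Plug-and-play priors for model based reconstruction. \emph{Proc. IEEE GlobalSIP}, pages 945--948, 2013.

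\bibitem{sreehari} S.~Sreehari, S.~V. Venkatakrishnan, B.~Wohlberg, G.~T. Buzzard, L.~F. Drummy, J.~P. Simmons, and C.~A. Bouman. Plug-and-play priors for bright field electron tomography and sparse interpolation. \emph{IEEE Trans. Comput. Imag.}, 2(4):408--423, 2016.

\bibitem{ryu} E.~Ryu, J.~Liu, S.~Wang, X.~Chen, Z.~Wang, and W.~Yin. Plug-and-play methods provably converge with properly trained denoisers. \emph{Proc. ICML}, 97:5546--5557, 2019.

\bibitem{liu} J.~Liu, M.~S. Asif, B.~Wohlberg, and U.~S. Kamilov. Recovery analysis for plug-and-play priors using the restricted eigenvalue condition. \emph{Proc. NeurIPS}, 2021.

\bibitem{sinha} A.~Sinha and K.~N. Chaudhury. On the strong convexity of PnP regularization using linear denoisers. arXiv:2411.01027, 2024.

\bibitem{gribonval} R.~Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? \emph{IEEE Trans. Signal Process.}, 59(5):2405--2410, 2011.

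\bibitem{louchet} C.~Louchet and L.~Moisan. Posterior expectation of the total variation model: Properties and experiments. \emph{SIAM J. Imaging Sci.}, 6(4):2640--2684, 2013.

\bibitem{darbon} J.~Darbon and G.~P. Langlois. On Bayesian posterior mean estimators in imaging sciences and Hamilton--Jacobi partial differential equations. \emph{J. Math. Imaging Vis.}, 63:821--854, 2021.

\bibitem{bl} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.}, 22:366--389, 1976.

\bibitem{dpf} G.~De Philippis and A.~Figalli. Rigidity and stability of Caffarelli's log-concave perturbation theorem. \emph{Nonlinear Anal.}, 154:59--70, 2017.

\bibitem{beck} A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{rof} L.~I. Rudin, S.~Osher, and E.~Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D}, 60:259--268, 1992.

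\bibitem{athalye} C.~D. Athalye, K.~N. Chaudhury, and B.~Kumar. On the contractivity of plug-and-play operators. \emph{IEEE Signal Process. Lett.}, 30:1447--1451, 2023.

\bibitem{sinha2} A.~Sinha, B.~Kumar, C.~D. Athalye, and K.~N. Chaudhury. Linear convergence of plug-and-play algorithms with kernel denoisers. arXiv:2505.15318, 2025.

\bibitem{xu} X.~Xu, Y.~Sun, J.~Liu, B.~Wohlberg, and U.~S. Kamilov. Provable convergence of plug-and-play priors with MMSE denoisers. \emph{IEEE Signal Process. Lett.}, 27:1280--1284, 2020.

\bibitem{pritchard} H.~Pritchard and R.~Parhi. Nonasymptotic convergence rates for plug-and-play methods with MMSE denoisers. arXiv preprint, 2025.

\bibitem{hurault} S.~Hurault. Convergent plug-and-play image restoration with annealed noise levels. arXiv:2609.32393, 2026.

\bibitem{wolf} T.~Wolf, J.~Fadili, J.~Guo, and R.~Y. He. Physics matters in PnP: Recovery guarantees with the MMSE and NN denoisers. arXiv:2607.29525, 2026.

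\bibitem{liang} W.~Liang, C.~Wen, and J.~Lu. The prior-force family of implicit denoiser priors and its decisions in linear inverse problems. arXiv:2611.00183, 2026.

\bibitem{hs} B.~Helffer and J.~Sj\"ostrand. On the correlation for Kac-like models in the convex case. \emph{J. Stat. Phys.}, 74:349--409, 1994.

\bibitem{ns} A.~Naddaf and T.~Spencer. On homogenization and scaling limit of some gradient perturbations of a massless free field. \emph{Commun. Math. Phys.}, 183:55--84, 1997.

\bibitem{ct} J.~M. Combes and L.~Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Commun. Math. Phys.}, 34:251--270, 1973.

\bibitem{dgi} J.-D. Deuschel, G.~Giacomin, and D.~Ioffe. Large deviations and concentration properties for $\nabla\varphi$ interface models. \emph{Probab. Theory Relat. Fields}, 117:49--111, 2000.

\bibitem{bella} P.~Bella and M.~Sch\"affner. Local boundedness and Harnack inequality for solutions of linear nonuniformly elliptic equations. \emph{Commun. Pure Appl. Math.}, 74(3):453--477, 2021.

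\bibitem{davies} E.~B. Davies. Heat kernel bounds, conservation of probability and the Feller property. \emph{J. Anal. Math.}, 58:99--119, 1992.

\bibitem{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem{brown} L.~D. Brown. \emph{Fundamentals of Statistical Exponential Families}. Institute of Mathematical Statistics, 1986.

\bibitem{dms} S.~Demko, W.~F. Moss, and P.~W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43:491--499, 1984.

\end{thebibliography}

\end{document}
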